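# Sinkhorn Descent on the Line: Global Convergence at the Optimal Particle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn divergence is a standard loss for fitting particles to a distribution. Carlier, Chizat and Laborde asked whether its Wasserstein gradient flow reaches the target. We settle the particle form of this question on the real line, for the quadratic cost, every fixed regularization and every compactly supported target. From **any** $n$ distinct initial positions, gradient flow and small-step gradient descent converge to a configuration with loss $O(n^{-2})$. This order cannot be improved, even for global minimizers. Over compactly supported measures, every stationary point other than the target is a strict saddle, and the mean-field flow converges to the target from a generic initial measure. The proofs write the velocity as the logarithmic derivative of a ratio of kernel density estimates, and follow its sign changes through a factorized differential operator.

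## 1 Introduction

Many learning methods move particles $x_1,\dots,x_n$ until their empirical measure matches a target $\nu$. The Sinkhorn divergence $S_\varepsilon$ [8, 9] is a common objective for this task. It drives recent one-step generators [10, 12], and it is used in one dimension to fit return distributions in reinforcement learning [19].

The loss is convex under mixing of measures, but not in the particle positions, and it has stationary points far from the target. Carlier, Chizat and Laborde [4, §4.2] proved that its Wasserstein gradient flow is well posed and left convergence open. Hardion and Lacombe [11] resolved the case where the source and the target are both Gaussian.

**Our key observation.** For $\varepsilon=1$, particles with law $\mu$ move with velocity

$$
v=\Big(\log\frac GF\Big)',\qquad F(x)=\int e^{xy}\,da(y),\quad G(x)=\int e^{xy}\,db(y), \tag{1}
$$

where $a$ and $b$ are positive reweightings of $\mu$ and $\nu$. Thus $G/F$ is a ratio of Gaussian kernel density estimates. If $\mu$ has $N$ atoms, this ratio cannot oscillate enough to attract particles to all $N$ of them. Some atom must repel its neighbors, and two distinct particles cannot both converge to it.

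A quantitative version of this obstruction gives the following results.

1. **No spurious local minima.** Every stationary $\mu\ne\nu$ has an atom whose splitting lowers the loss at second order (Theorem 4.3).
2. **An optimal finite-particle bound.** Every local minimum of the $n$-particle loss has value $O(n^{-2})$, and this order is sharp (Theorem 4.5 and Proposition 4.6).
3. **Global convergence.** Descent attains this bound from every initialization with distinct particles. It needs no noise, annealing or weight updates (Theorem 4.7).
4. **Mean-field convergence.** For every target, the Wasserstein gradient flow converges to it from a dense $G_\delta$ set of initial measures (Corollary 4.8).

## 2 Related Work

**Sinkhorn gradient flows.** Feydy et al. [8] established positivity, convexity and metrization of weak convergence for $S_\varepsilon$. The closest convergence result is [11], which proves convergence between Gaussians when the source is nonsingular and gives failures for singular sources. Feng [7] bounds the long-time distance to the target for compactly supported laws. We obtain an error that vanishes with $n$ at fixed $\varepsilon$, with no assumption on the shape of the target.

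**Kernel density ratios.** Cao, Wei and Liu [3] write the Gaussian drifting field of [6] as the gradient of a log-ratio of kernel density estimates, and deduce that an everywhere vanishing field identifies the target. We use that representation and argument for the reweighted measures in (1). The relation between drifting and Sinkhorn flows is developed in [10, 12]. A stationary particle system makes the field vanish at only finitely many points, so our problem requires more than identifiability.

**Mean-field optimization.** Global convergence results for other particle losses use homogeneity [5], or noise injection and conditions along the trajectory [2]. Our particle theorem has no hypothesis on the trajectory.

**Total positivity.** Our tools are Pólya's factorization and generalized Rolle theorem [16] and the Wronskian formulas of total positivity [13]. Counting zeros is a familiar device in mixture estimation [14, 17], as is Hermite interpolation for comparing moments [20]. Here we adapt the factorization to the measure $b$, which makes the estimates uniform over the weights and spacings of the atoms.

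## 3 Preliminaries

### 3.1 Notation

All measures have compact support, and $D=d/dx$. For a signed measure $\sigma$, let $|\sigma|$ be its total variation norm and $\hat\sigma(z)=\int e^{zy}\,d\sigma(y)$. Put

$$
\langle\sigma,\sigma'\rangle=\iint e^{xy}\,d\sigma(x)\,d\sigma'(y),\qquad
\|\sigma\|^2=\langle\sigma,\sigma\rangle=\sum_{j\ge0}\frac{\hat\sigma^{(j)}(0)^2}{j!}.
$$

Cauchy–Schwarz gives $|\hat\sigma(x)|\le e^{x^2/2}\|\sigma\|$ for real $x$.

### 3.2 The Sinkhorn Divergence

**Definition 3.1.** For probability measures $\mu,\nu$ and $\varepsilon>0$, let

$$
\mathrm{OT}_\varepsilon(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int\tfrac12|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),
$$

$$
S_\varepsilon(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).
$$

After translating and rescaling space by $\sqrt\varepsilon$, we assume that $\varepsilon=1$, that $\nu$ has mean zero, and that $\operatorname{supp}\nu\subset[-R,R]$ with $R\ge1$. We drop the subscript $\varepsilon$. **Constants $C$ depend only on $R$** and may change between occurrences.

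### 3.3 The Velocity Field

We use standard entropic duality [8]:

$$
\mathrm{OT}(\mu,\nu)=\max_{f,g}\ \int f\,d\mu+\int g\,d\nu+1-\iint e^{f(x)+g(y)-(x-y)^2/2}\,d\mu\,d\nu. \tag{2}
$$

The optimal plan is $e^{xy}\tilde a(dx)b(dy)$, where $\tilde a=e^{f-x^2/2}\mu$ and $b=e^{g-y^2/2}\nu$. The pair $(\tilde a,b)$ is unique up to reciprocal scalar factors. The optimal plan from $\mu$ to itself is $e^{xy}a(dx)a(dy)$ for a unique positive $a$, and $a_\nu$ denotes the corresponding measure for $\nu$.

Set $F=\hat a$ and $G=\hat b$, and fix the scalar by requiring $G(0)=F(0)$. The marginal constraints give

$$
\mu=Fa=G\tilde a,\qquad \|a\|=\|a_\nu\|=\langle\tilde a,b\rangle=1. \tag{3}
$$

**Definition 3.2.** The *velocity* of $\mu$ is the real-analytic function $v=v_\mu$ in (1). We call $\mu$ *stationary* if $v=0$ on $\operatorname{supp}\mu$.

**Proposition 3.3 (Standard facts; proof in Appendix A).**

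1. If $v\equiv0$, then $\mu=\nu$.
2. $\frac12\|a-a_\nu\|^2\le S(\mu,\nu)\le\frac12\|\tilde a-b\|^2$.
3. For fixed positive weights, $\mathbf x\mapsto S(\sum_i w_i\delta_{x_i},\nu)$ is real analytic and coercive, with partial derivatives $-w_iv(x_i)$. The velocity depends continuously on $\mathbf x$ in $C^1_{\rm loc}$.

Write $\mu_{\mathbf x}=\frac1n\sum_i\delta_{x_i}$ and $\mathcal L_n(\mathbf x)=S(\mu_{\mathbf x},\nu)$. Gradient flow and gradient descent are

$$
\dot x_i=v_{\mu_{\mathbf x}}(x_i),\qquad\qquad x_i\leftarrow x_i+\tau\,v_{\mu_{\mathbf x}}(x_i). \tag{4}
$$

## 4 Method: Sign Changes of a Kernel Density Ratio

The argument has three parts.

- **Factorization** (§4.1) constructs differential operators that annihilate $G$ and chosen terms of $F$.
- **Landscape** (§4.2–4.3) compares the signs these operators produce with the signs forced by stability.
- **Dynamics** (§4.4) shows that limits of descent have the required stability.

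Section 4.5 treats two cases in higher dimension.

### 4.1 Factorization and Sign Propagation

Let $\rho\ge R$. Partition $I=[-\rho,\rho]$ into nonempty intervals $J_1<\dots<J_k$, allowing single points. Let $\theta_i=b|_{J_i}$ if this restriction is nonzero. Otherwise let $\theta_i$ be an auxiliary Dirac mass at the midpoint of $J_i$.

**Lemma 4.1 (Factorization; proof in Appendix B).** There are smooth functions $c_1,\dots,c_k:\mathbb R\to[-5\rho,5\rho]$, with $c_1=G'/G$, such that the operators $A_j=(D-c_j)\cdots(D-c_1)$ satisfy

$$
A_je^{xy}=p_j(x,y)e^{xy},\qquad |p_j(x,y)|\le(|y|+\rho)^j.
$$

Moreover,

$$
p_k(x,y)=\mathbb E_x\prod_{i=1}^k(y-Y_i),\qquad
|\partial_xp_k(x,y)|\le2R\,\mathbb E_x\prod_{i=1}^k|y-Y_i|, \tag{5}
$$

where, for each $x$, the law of $Y$ has a density with respect to $\theta_1\otimes\dots\otimes\theta_k$.

Put $u_j=A_jF$. In particular, $u_1=-Fv$.

**Lemma 4.2 (Sign propagation; proof in Appendix B).** Let $N\ge1$ and $s_1<\dots<s_N$, with $v(s_i)=0$ and $v'(s_i)\le0$. Suppose $k\ge2N$.

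1. Each of $u_1,\dots,u_{2N-1}$ has a zero in $[s_1,s_N]$, and $u_{2N}(\xi)\ge0$ for some $\xi\in[s_1,s_N]$.
2. Suppose $k=2N+1$. If $v$ has a zero $s_+>s_N$, then $u_{2N+1}(\xi_+)\le0$ for some $\xi_+\in(\xi,s_+)$. If $v$ has a zero $s_-<s_1$, then $u_{2N+1}(\xi_-)\ge0$ for some $\xi_-\in(s_-,\xi)$.

For points $s_i$ in the interior of $I$, we use two partitions. The *fine partition* has the $2N+1$ pieces

$$
[-\rho,s_1),\ \{s_1\},\ (s_1,s_2),\ \dots,\ \{s_N\},\ (s_N,\rho].
$$

The *coarse partition* merges the last two pieces into $[s_N,\rho]$.

For the fine partition, $p_{2N+1}(x,s_i)=0$ for all $i$. For the coarse partition, $p_{2N}(x,s_i)=0$ for $i<N$, and the product in (5) is nonpositive at $y=s_N$. Hence, for the coarse partition and any positive measure $a_0$ on $\{s_1,\dots,s_N\}$,

$$
h=A_{2N}\hat a_0\quad\text{satisfies}\quad h\le0,\qquad |h'|\le3\rho|h|. \tag{6}
$$

### 4.2 No Spurious Local Minima

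**Theorem 4.3 (Strict saddles).** Let $\mu\ne\nu$ be stationary. Then $\mu$ has finite support, and $v'(s)>0$ at some atom $s$. If this atom has mass $w$, moving its two halves to $s\pm t$ changes the loss by $-\frac12wv'(s)t^2+o(t^2)$.

*Proof.* If the support were infinite, analyticity would give $v\equiv0$ and hence $\mu=\nu$. Let the atoms be $s_1<\dots<s_N$, and suppose that $v'(s_i)\le0$ for all $i$.

Take $\rho$ large and use the coarse partition. By (6), $u_{2N}\le0$ and $|u_{2N}'|\le3\rho|u_{2N}|$. Lemma 4.2 forces $u_{2N}(\xi)=0$, so $u_{2N}\equiv0$ by Grönwall's inequality.

If $u_{j+1}\equiv0$ with $1\le j<2N$, then $u_j$ solves $u_j'=c_{j+1}u_j$ and has a zero, so $u_j\equiv0$. Downward induction gives $v\equiv0$, a contradiction.

Finally, let $v_t$ be the velocity of the split measure. The derivative of the loss in $t$ is

$$
-\tfrac w2\big(v_t(s+t)-v_t(s-t)\big)=-wv'(s)t+o(t).\qquad\square
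$$

### 4.3 The Finite-Particle Landscape

A single particle cannot be split. We therefore need a version of Theorem 4.3 that allows repelling atoms of mass $1/n$.

**Definition 4.4.** A configuration $\mathbf x$ is *split-stable* if $\mu_{\mathbf x}$ is stationary and $v'\le0$ at every location occupied by at least two particles.

Every local minimum of $\mathcal L_n$ is split-stable, by the splitting calculation above.

**Theorem 4.5 (Uniform bound; proof in Appendix C).** Every split-stable $\mathbf x\in\mathbb R^n$ satisfies

$$
\max_i|x_i|\le C,\qquad \mathcal L_n(\mathbf x)\le\frac C{n^2}.
$$

**Proposition 4.6 (Sharpness; proof in Appendix D).** For $\nu=\frac12(\delta_{-1}+\delta_1)$, there is $c>0$ such that $\min\mathcal L_n\ge c/n^2$ for every odd $n$.

### 4.4 Global Convergence

**Theorem 4.7 (Particle descent; proof in Appendix E).** Start from any $n$ distinct points of $\mathbb R$. The gradient flow in (4) converges to a configuration $\mathbf x^\infty$ with

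$$
S(\mu_{\mathbf x^\infty},\nu)\le\frac C{n^2}.
$$

The same holds for gradient descent with any sufficiently small constant step size. The step-size threshold may depend on the initial configuration, but $C$ does not.

In the original units the bound is $C\varepsilon/n^2$, where $C$ depends only on $\operatorname{diam}(\operatorname{supp}\nu)/\sqrt\varepsilon$. Distinctness cannot simply be dropped, since particles that start together stay together.

**Corollary 4.8 (Mean-field flow; proof in Appendix E).** Consider the flow $\partial_t\mu_t+\partial_x(\mu_tv_{\mu_t})=0$ on $\mathbb R$.

1. For every $L>0$, there is a dense $G_\delta$ set of initial measures in $\mathcal P([-L,L])$, with its weak topology, for which $S(\mu_t,\nu)\to0$ and $\mu_t\to\nu$ weakly.
2. If $\mu_0$ has no atoms and $\mu_t$ converges weakly with uniformly bounded supports, then its limit is $\nu$.

### 4.5 Extension to Higher Dimensions

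On $\mathbb R^d$, replace $xy$ by $x\cdot y$ and set $v=\nabla\log(G/F)$.

**Proposition 4.9 (Proof in Appendix F).**

1. Let $\nu$ be a product of $d$ centered laws on $[-R,R]$. From any product grid with $n$ distinct values in each coordinate, the particle flow converges to a configuration with loss at most $Cd/n^2$.
2. Let $\mu\ne\nu$ both be rotation invariant, with $\mu$ stationary. Then the Jacobian $\nabla v$ has a positive eigenvalue at some point of $\operatorname{supp}\mu$.

## 5 Conclusion and Discussion

On the line, descent on the Sinkhorn divergence reaches the optimal worst-case error from every initialization with distinct particles. Every spurious equilibrium has a repelling atom, and the loss at the limit is controlled by the small mass that can remain on such atoms.

**Limitations.** Apart from Proposition 4.9, the results are one-dimensional. We give no bound on the convergence time and do not optimize the dependence on $R$. For the mean-field flow we prove convergence from generic initial measures, but not from every atomless one. We have not excluded that an exceptional trajectory has no limit or has unbounded support.

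**Future work.** Natural next steps are to close this gap, to treat targets with unbounded support, and to bound the time spent near saddles.

# Appendix

## A Basic Properties of the Loss

*Proof of Proposition 3.3.* (1) If $v\equiv0$, then $G/F$ is constant, and the constant is $1$. Uniqueness of Laplace transforms gives $b=a$, and (3) gives $\tilde a=a$. The two optimal plans coincide, so their second marginals agree.

(2) Insert $(f,f)$ and $(g,g)$ into (2) for the two self-transport problems. This gives

$$
S\le\tfrac12\|\tilde a\|^2+\tfrac12\|b\|^2-1=\tfrac12\|\tilde a-b\|^2.
$$

Inserting the two self-transport potentials into (2) for $(\mu,\nu)$ gives, as in [18],

$$
S\ge1-\langle a,a_\nu\rangle=\tfrac12\|a-a_\nu\|^2.
$$

(3) Maximizing over $g$ in (2) yields

$$
\mathrm{OT}(\mu,\nu)=\max_{f\in\mathbb R^n}\ \sum_iw_if_i-\int\log\sum_iw_ie^{f_i-(x_i-y)^2/2}\,d\nu(y).
$$

The objective is analytic in $(f,\mathbf x)$, also when $\nu$ is replaced by $\mu$. Its Hessian in $f$ is minus an average of matrices $\operatorname{diag}(q)-qq^\top$, where each $q$ is a strictly positive probability vector. It is therefore negative definite on $\{f_1=0\}$.

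The implicit function theorem makes the normalized maximizer analytic in $\mathbf x$. This proves analyticity of the loss and continuity of $v$. By the envelope theorem, the $i$th partial derivative of the loss is

$$
w_i\Big(x_i-\frac{G'}G(x_i)\Big)-w_i\Big(x_i-\frac{F'}F(x_i)\Big)=-w_iv(x_i).
$$

The diagonal coupling gives $\mathrm{OT}(\mu,\mu)\le\log n$, whereas $\mathrm{OT}(\mu,\nu)\ge\frac12\sum_iw_i(|x_i|-R)_+^2$. This proves coercivity. $\square$

## B Factorization and Sign Propagation

*Proof of Lemma 4.1.* Call a family $(\vartheta_1,\dots,\vartheta_j)$ of nonzero positive measures *ordered* if its members are carried by disjoint intervals in increasing order. By multilinearity, the Wronskian of their transforms is

$$
\operatorname{Wr}(\hat\vartheta_1,\dots,\hat\vartheta_j)(x)=\int\prod_{i<l}(Y_l-Y_i)\,e^{x\sum_iY_i}\prod_i d\vartheta_i(Y_i)>0.
$$

Normalizing the integrand defines a law for $Y$, with expectation $\mathbb E_x$. The monic operator of order $j$ annihilating these transforms is

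$$
h\longmapsto\frac{\operatorname{Wr}(\hat\vartheta_1,\dots,\hat\vartheta_j,h)}{\operatorname{Wr}(\hat\vartheta_1,\dots,\hat\vartheta_j)}. \tag{7}
$$

By the Vandermonde formula, it sends $e^{xy}$ to $e^{xy}\,\mathbb E_x\prod_i(y-Y_i)$.

Start with $(\theta_1,\dots,\theta_k)$. Delete the auxiliary Dirac masses one at a time. Then repeatedly replace two consecutive members by their sum, until only $b$ remains. This produces ordered families of sizes $k,k-1,\dots,1$ with nested spans. Let $A_j$ be the operator (7) for the family of size $j$. The bound on $p_j$ and the formula for $p_k$ follow, and $A_1=D-G'/G$.

Divide $A_j$ on the right by $A_{j-1}$. The remainder has order less than $j-1$ and annihilates $j-1$ functions with nonzero Wronskian, so it vanishes. Thus $A_j=(D-c_j)A_{j-1}$. Comparing the coefficients of $D^{j-1}$ gives

$$
c_j(x)=\mathbb E_x^{(j)}\sum_iY_i-\mathbb E_x^{(j-1)}\sum_iY_i,
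$$

where the superscript indicates the family.

In each family, the non-auxiliary members lie on disjoint subintervals of $[-R,R]$. Hence $\sum_iY_i$ varies by at most $2R$ over the product of the supports. Removing a suitable coordinate from a point of this product for the $j$th family gives such a point for the $(j-1)$st. Therefore $|c_j|\le\rho+4R\le5\rho$.

Finally, $\partial_x\mathbb E_x\phi=\operatorname{Cov}_x(\sum_iY_i,\phi)$ has modulus at most $2R\,\mathbb E_x|\phi|$. This completes (5). $\square$

*Proof of Lemma 4.2.* Write $(D-c)h=e^{\int c}D(e^{-\int c}h)$. The mean value theorem gives two rules:

- Between two zeros of $h$ lies a zero of $(D-c)h$.
- Between two points where $h$ has opposite weak signs lies a point where $(D-c)h$ has the weak sign assigned to the right endpoint.

We have $u_1(s_i)=0$ and $u_2(s_i)=-F(s_i)v'(s_i)\ge0$. By the first rule, $u_2$ vanishes between consecutive $s_i$. It therefore has weak signs $+,-,\dots,+$ at $2N-1$ increasing points of $[s_1,s_N]$.

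By the second rule, for $2\le j\le2N$ the function $u_j$ has alternating weak signs at $2N+1-j$ such points, ending with $+$. Part 1 follows from the intermediate value theorem.

An extra zero $s_\pm$ supplies an extra zero of $u_2$ on that side, to which we assign the sign $-$. Carry it through the same induction. It produces a point on that side of $\xi$ where $u_{2N}\le0$. One more application of the second rule proves part 2. $\square$

## C Proof of the Uniform Bound (Theorem 4.5)

Let $\mu=\mu_{\mathbf x}$ be split-stable, and put $X=\max(1,\max_i|x_i|)$.

**Step 0: Normalization and choice of a window.** The $\mu$-averages of $G'/G$ and $F'/F$ are the means of $\nu$ and $\mu$. Stationarity therefore gives $\mu$ mean zero, so the convex hull $K$ of its support contains $0$.

The function $F'/F$ is nondecreasing and equals $G'/G\in[-R,R]$ at the endpoints of $K$. Hence $|\log(F(x)/F(0))|\le R|x|$ on $K$. For $y\ge0$ in $K$ we have $F(y)\ge e^{y^2}a([y,\infty))$. Together with the reflected inequality, this gives

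$$
a(\{|\cdot|\ge y\})\le2F(0)e^{Ry-y^2}\qquad(y\ge0). \tag{8}
$$

It follows that $1=\int F\,da\le F(0)\int e^{R|y|}\,da\le CF(0)^2$. Also $F(0)\le\|a\|=1$. Thus, for real $x$ and each atom $y$,

$$
C^{-1}e^{-R|x|}\le G(x)\le e^{R|x|},\qquad
e^{-R|y|}\le\frac{a(\{y\})}{\mu(\{y\})}\le Ce^{R|y|}. \tag{9}
$$

Let $R'=4R+4$, and let $m$ be the number of distinct atoms in $[-R',R']$. Taking $y=4R$ in (8) shows that $m\ge1$.

By Chebyshev's theorem, a monic polynomial has modulus at least $1$ somewhere on any interval of length $4$. Choose $\rho\in[4R,R']$ such that $\prod_y\big|\rho-|y|\big|\ge1$, where the product runs over these $m$ atoms. Each factor is at most $R'$, so

$$
\text{every subproduct of }\ \prod_y\big|\rho-|y|\big|\ \text{ is at least }C^{-m}. \tag{10}
$$

Let $s_1<\dots<s_N$ be the atoms in $I=[-\rho,\rho]$ at which $v'\le0$. Here $0\le N\le m$. Decompose

$$
a=a_0+a_*,\qquad a_*=a_1+a_++a_-,
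$$

where $a_0$ is carried by the $s_i$, $a_1$ by the other atoms in $I$, and $a_\pm$ by the atoms with $\pm y>\rho$. Each atom of $a_1$ holds one particle, so $|a_1|\le Cm/n$.

We write $U\lesssim V$ for $U\le C^me^{CX}V$.

**Step 1: The remainder is small.** We claim that

$$
\int(|y|+\rho)^{2N+1}\,da_*(y)\lesssim\frac1n. \tag{11}
$$

Use the fine partition, which is just $\{I\}$ if $N=0$, and let $p=p_{2N+1}$. In (5), both $Y_{2i-1}$ and $Y_{2i}$ are at most $s_i$. The last coordinate either lies in $[-R,R]$ or is the midpoint of $(s_N,\rho]$. Hence (10) gives $\prod_i(\rho-Y_i)\ge C^{-m}$.

For $y>\rho$ we have $(y-Y_i)/(\rho-Y_i)\ge y/(2\rho)$. This and the reflected argument give

$$
\operatorname{sign}(y)\,p(x,y)\ge C^{-m}|y|^{2N+1}\qquad(|y|>\rho). \tag{12}
$$

Since $p(x,s_i)=0$, we can write $u_{2N+1}=P_+-P_-+E$, where

$$
P_\pm(x)=\int|p(x,y)|e^{xy}\,da_\pm(y),\qquad E(x)=\int p(x,y)e^{xy}\,da_1(y).
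$$

By (5) and $\rho-2R\ge1$,

$$
P_+'\ge P_+,\qquad -P_-'\ge P_-,\qquad \sup_{[-X,X]}(|E|+|E'|)\lesssim\frac1n.
$$

If $a_+\ne0$, Lemma 4.2 gives $\xi_+\in[-X,X]$ with $\xi_+\ge-\rho$ and $u_{2N+1}(\xi_+)\le0$. If $a_-\ne0$, it gives $\xi_-\in[-X,X]$ with $\xi_-\le\rho$ and $u_{2N+1}(\xi_-)\ge0$. When both exist, $\xi_-<\xi_+$. For $N=0$, the same statements hold with $\xi_\pm$ taken to be atoms of $a_\pm$.

Suppose both measures are nonzero. The mean value theorem gives $\zeta\in(\xi_-,\xi_+)$ with $u_{2N+1}'(\zeta)\le0$. Therefore $P_+(\zeta)+P_-(\zeta)\le|E'(\zeta)|$, and

$$
P_+(-\rho)\le P_+(\xi_+)\le P_-(\xi_+)+|E(\xi_+)|\le P_-(\zeta)+|E(\xi_+)|\lesssim\frac1n.
$$

If only $a_+$ is nonzero, the same bound holds because $P_-=0$. Symmetrically, $P_-(\rho)\lesssim1/n$. Now (12) and $e^{-\rho|y|}\ge e^{-\rho X}$ prove (11).

**Step 2: The stable atoms approximate $G$ on the real line.** Put $H_0=G-\hat a_0$ and $h_1=(D-G'/G)\hat a_0$. We claim that

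$$
|h_1(x)|+|H_0(x)|\lesssim\frac{e^{C|x|}}n\qquad(x\in\mathbb R). \tag{13}
$$

If $N=0$, this follows from $|b|=|a|=|a_*|$. Otherwise use the coarse partition and set $h_j=A_j\hat a_0$. By Lemma 4.1 and (11),

$$
\max_{j\le2N}\ \sup_I|u_j-h_j|\lesssim\frac1n.
$$

By Lemma 4.2, each $j\le2N$ therefore has a point $t_j\in I$ with $|h_j(t_j)|\lesssim1/n$. For $j=2N$ this uses $h_{2N}(\xi)\le0\le u_{2N}(\xi)$.

Let $[h]=\sup_x e^{-(5\rho+1)|x|}|h(x)|$. By (6), $[h_{2N}]\lesssim1/n$. Solving $h_j'=c_{j+1}h_j+h_{j+1}$ from $t_j$, with $|c_{j+1}|\le5\r\rho$, gives

$$
[h_j]\le C\big(|h_j(t_j)|+[h_{j+1}]\big).
$$

There are fewer than $2m$ steps, so $[h_1]\lesssim1/n$. Finally, $(H_0/G)'=-h_1/G$ and $H_0(0)=|a_*|$. Integration and (9) yield (13).

**Step 3: Extension to the complex plane.** Let $r_1,\dots,r_{2N}$ list each number $e^{s_i}$ twice, and put $q_j(r)=\prod_{l\le j}(r-r_l)$. Expanding in powers of $e^y$ and applying (13) at the integers $0,\dots,2N$ gives

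$$
\Big|\int q_j(e^y)\,d(b-a_0)\Big|\lesssim\frac1n\qquad(0\le j\le2N).
$$

The polynomial $q_{2N}$ is nonnegative and vanishes at every $e^{s_i}$. Thus $\int|q_{2N}(e^y)|\,d(b+a_0)\lesssim1/n$.

For $z\in\mathbb C$, apply Newton's interpolation formula to $\psi(r)=r^z$:

$$
\psi(r)=\sum_{j<2N}\psi[r_1,\dots,r_{j+1}]\,q_j(r)+\psi[r_1,\dots,r_{2N},r]\,q_{2N}(r).
$$

On $[e^{-\rho},e^\rho]$, a divided difference of order $j$ is bounded by $\sup|\psi^{(j)}|/j!\le C^je^{C|z|}$. The last inequality is Cauchy's estimate on discs of radius $r/2$. Setting $r=e^y$ and integrating against $b-a_0$, we obtain

$$
|H_0(z)|\lesssim\frac{e^{C|z|}}n\qquad(z\in\mathbb C). \tag{14}
$$

**Step 4: A first bound on $X$.** Suppose $X>\rho$. After reflection, $X$ is an atom, and stationarity gives

$$
0=u_1(X)=h_1(X)+\int\Big(y-\frac{G'}G(X)\Big)e^{Xy}\,da_*(y).
$$

By (13) and (11), the first term and the integral over $y\le\rho$ are both $\lesssim1/n$ in modulus. The integrand is positive for $y>\rho$, and by (9) the atom $X$ contributes at least $e^{X^2-RX}/n$. Hence $e^{X^2}\le C^me^{CX}$, which implies

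$$
X\le C\sqrt m. \tag{15}
$$

This also holds when $X\le\rho$. From now on, every factor $e^{CX}$ is absorbed into $C^m$.

**Step 5: Using all $m$ zeros.** Put $H=G-F=H_0-\hat a_*$ and $M_j=H^{(j)}(0)$. By (11) and (14), $|H(z)|\le C^me^{CX|z|}/n$. Cauchy's estimate on circles of radii $j/X$ and $j$ gives

$$
|M_j|\le\frac{C^{m+j}X^j}n,\qquad |H_0^{(j)}(0)|\le\frac{C^{m+j}}n. \tag{16}
$$

The entire function $W=GH'-G'H$ also satisfies $|W(z)|\le C^me^{CX|z|}/n$. On the real line it equals $FGv$, so it has $m$ distinct zeros in $[-R',R']$. Divide $W$ by the monic polynomial with these zeros, and apply the maximum principle on $|z|\le R'+m/X$. This gives

$$
\sup_{|z|\le1}|W(z)|\le\frac{C^m}n\Big(\frac Xm\Big)^m.
$$

On $|z|\le1/R$ we have $\operatorname{Re}G(z)\ge e^{-1}\cos(1)\,G(0)$. Since $H(0)=0$, we can write $H(z)=G(z)\int_0^zW/G^2$ on this disc. Another Cauchy estimate yields

$$
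\frac{|M_j|}{j!}\le\frac{C^{m+j}}n\Big(\frac Xm\Big)^m. \tag{17}
$$

**Step 6: Uniform confinement.** We show that $X\le C$. By (15), we may assume $m\ge4$ and $X>\rho$.

Take the even integer $j=2\lfloor m/4\rfloor\in[m/4,m/2]$. Since $j!\le m^{m/2}$, equations (15) and (17) give $|M_j|\le C^m/n$. By (9) and (16),

$$
\frac{e^{-RX}X^j}n\le\int y^j\,da_*=H_0^{(j)}(0)-M_j\le\frac{C^m}n.
$$

Thus $X^{m/4}\le C^m$, and $X\le C$.

**Step 7: The loss.** Multiply the bounds (16) and (17) for $j<m$, and use (16) alone for $j\ge m$. Since $X\le C$,

$$
\|b-a\|^2=\sum_j\frac{M_j^2}{j!}
\le\frac1{n^2}\Big(\sum_{j<m}\frac{C^{m+j}}{m^m}+\sum_{j\ge m}\frac{C^{m+j}}{j!}\Big)
\le\frac{C^m}{m!\,n^2}.
$$

As $\sup_mC^m/m!<\infty$, we conclude that $\|b-a\|\le C/n$.

In particular, $|H|\le C/n$ on $[-X,X]$. By (3), $\tilde a-a=-(H/G)a$, so

$$
\|\tilde a-a\|\le e^{X^2/2}|\tilde a-a|\le C/n.
$$

Proposition 3.3 now gives $S(\mu,\nu)\le\frac12\|\tilde a-b\|^2\le C/n^2$. $\square$

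## D Sharpness

*Proof of Proposition 4.6.* A global minimizer exists by coercivity, and it is split-stable. Its empirical measure $\mu$ is therefore supported in a fixed interval $[-C,C]$.

Let $\Delta=\|a-a_\nu\|$. On this interval, $|F-\hat a_\nu|\le C\Delta$. The moments of $a-a_\nu$ of order at most four are also bounded by $C\Delta$.

Put $\chi=\mathbf 1_{(0,\infty)}$ and $q(y)=(y^2-1)^2$. Let $\psi$ be the cubic that matches $\chi\hat a_\nu$ and its derivative at $\pm1$. Then $|\chi\hat a_\nu-\psi|\le Cq$ on the interval, and

$$
\int q\,da=\int q\,d(a-a_\nu)\le C\Delta.
$$

Since $|a|\le1$, it follows that

$$
\Big|\mu((0,\infty))-\frac12\Big|
\le\int|F-\hat a_\nu|\,da+\Big|\int\psi\,d(a-a_\nu)\Big|+C\int q\,da
\le C\Delta.
$$

For odd $n$ the left side is at least $1/(2n)$. Hence $S(\mu,\nu)\ge\Delta^2/2\ge c/n^2$. $\square$

## E Convergence of the Dynamics

We use two published results.

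- A bounded gradient-flow trajectory of a real-analytic function on $\mathbb R^n$ converges to a critical point [15]. So does a bounded constant-step gradient-descent sequence whose decrease at each step is at least a fixed positive multiple of the squared gradient norm [1].
- For a smooth cost on a compact interval, the Schrödinger potentials, modulo constants, are Lipschitz functions of the marginals from $W_2$ to $C^k$, for every $k$ [4]. In particular, $\mu\mapsto v_\mu$ is Lipschitz from $W_2$ to $C^1$ there.

*Proof of Theorem 4.7.* By Proposition 3.3, the flow stays in a compact sublevel set and converges to a critical point $\mathbf x^\infty$. The same is true of gradient descent for small $\tau$, by the descent lemma on a compact neighborhood of that set.

The derivative $v'$ is uniformly bounded along these trajectories, because it is the difference of two variances of laws on a fixed compact interval. Decrease $\tau$ if necessary so that $\tau|v'|<1$.

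The gap $g>0$ between two particles evolves by

$$
\dot g=v'(\zeta)g\qquad\text{or}\qquad g\leftarrow(1+\tau v'(\zeta))g,
$$

where $v$ is the current velocity and $\zeta$ lies between them. It therefore remains positive.

Suppose both particles converge to a point at which the limiting velocity has positive derivative. By $C^1_{\rm loc}$ continuity, their gap is eventually increasing, which is impossible. Thus $\mathbf x^\infty$ is split-stable, and Theorem 4.5 applies. $\square$

*Proof of Corollary 4.8.* We have $|v_\mu|\le R+\max_{y\in\operatorname{supp}\mu}|y|$, so supports stay bounded on finite time intervals. The Lipschitz estimate of [4] and the Cauchy–Lipschitz theorem for characteristics give a unique global solution. For each $t$, it depends continuously on $\mu_0\in\mathcal P([-L,L])$. The loss is continuous on measures over a fixed compact set [8]. Approximation by particle systems then shows that it is nonincreasing along the flow.

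(1) For $\delta>0$, the set

$$
U_\delta=\{\mu_0:\ S(\mu_t,\nu)<\delta\text{ for some }t\ge0\}
$$

is open. By Theorem 4.7, it contains every uniform measure on $n$ distinct points of $[-L,L]$ with $C/n^2<\delta$. These measures are dense. By Baire's theorem, $\bigcap_{l\ge1}U_{1/l}$ is a dense $G_\delta$, and $S(\mu_t,\nu)\to0$ on this set.

Proposition 3.3 then gives $\|a_t-a_\nu\|\to0$. All moments of $a_t$ converge to those of the compactly supported measure $a_\nu$, so $a_t\to a_\nu$ weakly. Also $\hat a_t\to\hat a_\nu$ locally uniformly. Thus $\mu_t=\hat a_ta_t\to\nu$ vaguely, and hence weakly, since these are probability measures.

(2) Let $\mu_\infty$ be the limit and $v$ its velocity. The velocities $v_{\mu_t}$ converge to $v$ in $C^1$ on an interval containing all the supports. The quantile functions solve $\partial_tQ_t=v_{\mu_t}(Q_t)$ and converge almost everywhere to $Q_\infty$. Therefore $v(Q_\infty)=0$ almost everywhere, and $\mu_\infty$ is stationary.

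If $\mu_\infty\ne\nu$, Theorem 4.3 gives an atom $s$ with $v'(s)>0$. A set of quantile levels of positive measure converges to $s$. Since $\mu_0$ has no atoms, distinct levels start at distinct points. The gap argument above gives a contradiction. $\square$

## F Higher Dimensions

*Proof of Proposition 4.9.* (1) For product marginals, the product of the one-dimensional optimal plans solves the Schrödinger system. Thus $S$ is additive and the velocity acts separately on each coordinate. The grid remains a product grid, and Theorem 4.7 applies in each coordinate.

(2) By uniqueness, $a$ and $b$ are rotation invariant. Identify them with their images under the squared norm. As functions of $t=|x|^2$, the transforms $F$ and $G$ are integrals of $\Phi(ty)$, where $\Phi(r)=\sum_l\gamma_lr^l$ is entire and every $\gamma_l$ is positive.

For $t\ge0$ and $0\le y_1<\dots<y_j$, expand the Wronskian of $\Phi(ty_1),\dots,\Phi(ty_j)$ by Cauchy–Binet. Each term is a positive multiple of a Wronskian of increasing monomials times a generalized Vandermonde determinant. Both factors are nonnegative, and the term with exponents $0,\dots,j-1$ is positive. Hence the Wronskian is positive.

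The construction (7) therefore gives factorized operators $A_j$ on $[0,\infty)$ for any partition of a large interval $[0,\rho]$. Whenever $\prod_i(y-Y_i)$ has a fixed weak sign, $A_k\Phi(\cdot\,y)$ has that sign. In that case it vanishes at one point only if the product is zero almost surely, and then it vanishes everywhere.

With derivatives taken in $t$, we have $v(x)=-2x\,u_1(t)/F(t)$. If $\mu$ has infinitely many radii in its support, analyticity gives $u_1\equiv0$. Otherwise let $s_1<\dots<s_N$ be its positive squared radii, and suppose $\nabla v\preceq0$ on its support. Then $u_1(s_i)=0$ and $u_1'(s_i)\ge0$.

If the origin is not an atom, the proof of Theorem 4.3 gives $u_1\equiv0$, with the preceding sign property in place of (6).

If the origin is an atom, then $u_1(0)\ge0$. Use the fine partition. For $N\ge1$, the function $u_2$ is nonpositive somewhere in $(0,s_1)$. The proof of Lemma 4.2 then shows that $u_1,\dots,u_{2N}$ each have a zero and that $u_{2N+1}\ge0$ somewhere. The last conclusion also holds for $N=0$.

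On the other hand, only the atom $y=0$ contributes to $u_{2N+1}$, and $\prod_{i=1}^{2N+1}(0-Y_i)\le0$. Hence $u_{2N+1}\equiv0$, and downward induction gives $u_1\equiv0$.

In every case $F=G$. As in Proposition 3.3, this forces $\mu=\nu$, a contradiction. $\square$
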